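# Saturation of Morozov regularization with convex penalties and its removal by early stopping

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the classical source condition, Morozov regularization with a convex penalty has Bregman error $O(\delta)$. The same order is known for the Condat–Vũ algorithm applied to the Morozov problem and stopped after about $1/\delta$ steps. We ask whether an early iterate can have a better order than the limit. For the limit, we prove that the worst-case symmetric Bregman error $\mathcal E^s$ satisfies $\int_0^1\mathcal E^s(\delta)\delta^{-2}\,d\delta=\infty$, and that this restriction is sharp even for strongly convex penalties. For sparsity and $p$-th power penalties, the error is not $o(\delta)$. For smooth penalties and the entropy, $\limsup\mathcal E^s(\delta)/\delta=\phi^{-5/2}\|v^\dagger\|$, where $v^\dagger$ is the source element and $\phi$ is the golden ratio. We then give an a posteriori stopping rule for the same algorithm. It attains $o(\delta)$ for sparsity and power penalties, $O(\delta^{4/3})$ for smooth penalties under a second-order source condition, and all higher optimal Hölder orders for the quadratic penalty.

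## 1 Introduction

Many reconstruction tasks lead to an ill-posed linear equation whose right-hand side is known only approximately,
$$Ku^\dagger=f,\qquad \|f-f^\delta\|\le\delta .$$
Given a convex penalty $J$, Morozov regularization, also called the residual method, approximates $u^\dagger$ by a solution of
$$\min_u J(u)\quad\text{such that}\quad\|Ku-f^\delta\|\le\delta. \tag{1}$$
Under the source condition $-K^*v^\dagger\in\partial J(u^\dagger)$, its error in the Bregman distance is $O(\delta)$ [7].

Mirciu, Benning and Resmerita [13] analyze the Condat–Vũ algorithm [4, 18] applied to (1), extending work of Molinari, Massias, Rosasco and Villa [14] on the equality constraint. They suggest that early stopping improves the accuracy, although the limit is already regularized. Their estimate for the stopped iteration, however, is again $O(\delta)$. In their sparsity experiment the smallest Morozov error occurs at the last iteration. This raises the question studied here:

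*Can an iteration that solves the Morozov problem be better, in order of convergence, than the solution it converges to?*

An answer requires lower bounds for (1). For the quadratic penalty and compact $K$ of infinite rank, Groetsch [9] showed that the discrepancy principle cannot have worst-case norm error $o(\sqrt\delta)$; see also [5, Section 4.3]. This saturation theorem was extended to other linear methods by Mathé [12], and to nonlinear operators by Scherzer [16] and Jin [11]. We know of no counterpart for general convex penalties, where spectral arguments are unavailable.

An answer also requires upper bounds beyond $O(\delta)$ for the iteration. Such bounds exist for Tikhonov regularization [15] and its Bregman iterated version [17], with a priori parameters. The estimates for the Condat–Vũ algorithm in [13, 14] stop at $O(\delta)$ and use an a priori index. For the augmented Lagrangian method, a posteriori stopping is studied in [6].

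### 1.1 Contributions

We first determine how far Groetsch's theorem extends. The residual method obeys an integral condition that excludes, for example, the rate $\delta/|\ln\delta|^{1+\varepsilon}$ (Theorem 3.1). The condition is sharp: there is a strongly convex penalty with rate $\delta/|\ln\delta|$ (Theorem 3.2). Thus the literal extension of Groetsch's theorem is false, but only by a logarithmic margin.

Next, we exclude $o(\delta)$ for standard penalties (Theorems 3.1 and 4.2), and compute the exact saturation constant for smooth ones (Theorem 4.3). This constant appears to be new even in the quadratic case.

Finally, we prove an oracle inequality for an a posteriori stopping rule, valid for every convex penalty (Theorem 5.1). Together with the lower bounds, it answers the question affirmatively for sparsity, power and smooth penalties (Corollary 5.3).

### 1.2 Outline

Section 2 describes Morozov solutions through a dual function. Sections 3 and 4 treat the limit, in Banach spaces. Section 5 treats the stopped iteration, in Hilbert spaces. Appendix A contains the convergence proofs for exact data.

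## 2 Preliminaries

All spaces are real. We assume throughout:

- **(A1)** $X$ is a Banach space, $Y$ is a Hilbert space, and $K:X\to Y$ is linear and bounded, with dense, non-closed range.
- **(A2)** $J:X\to\mathbb R\cup\{+\infty\}$ is proper, convex and lower semicontinuous, and $J+\|K\cdot\|^2$ has weakly compact sublevel sets.
- **(A3)** The set of source elements $S=\{v:-K^*v\in\partial J(u^\dagger)\}$ is nonempty, and $0\notin S$.
- **(A4)** $S$ contains no half-line.

By (A1), $K^*$ is injective and there are unit vectors $e_n$ with $K^*e_n\to0$. Any such sequence tends weakly to zero. The condition $0\notin S$ says that $u^\dagger$ does not minimize $J$.

Assumption (A4) holds whenever $\operatorname{dom}J-u^\dagger$ generates a dense cone, as for the $\ell^1$-norm or the total variation. Indeed, the direction $h$ of a half-line in $S$ satisfies $\langle K^*h,u-u^\dagger\rangle\ge0$ on $\operatorname{dom}J$, so $h=0$.

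Fix $v^\dagger\in S$ and put $\xi^\dagger=-K^*v^\dagger$. The Bregman distance and, for $\xi\in\partial J(u)$, its symmetric version are
$$D_J(u,u^\dagger)=J(u)-J(u^\dagger)-\langle\xi^\dagger,u-u^\dagger\rangle,\qquad D^s_J(u,u^\dagger)=\langle\xi-\xi^\dagger,u-u^\dagger\rangle .$$
The dual function
$$\Psi(v)=J^*(-K^*v)+\langle v,f\rangle+J(u^\dagger)$$
is convex, lower semicontinuous and nonnegative, and its zero set is $S$. Hence, if $\Psi(v_n)\to0$, all weak cluster points of $(v_n)$ lie in $S$.

Call $(u,v)$ *compatible* if $\xi=-K^*v\in\partial J(u)$. For such a pair we always write $g=f-Ku$ and $h=v-v^\dagger$. The Fenchel–Young equality gives
$$g\in\partial\Psi(v),\qquad \Psi(v)=J(u^\dagger)-J(u)+\langle g,v\rangle,\qquad D_J^s(u,u^\dagger)=\langle g,h\rangle=D_J(u,u^\dagger)+\Psi(v). \tag{2}$$

A *Morozov pair* at level $\delta$ is a compatible pair with $Ku-f^\delta\in\delta\,\partial\|\cdot\|(v)$ for some $f^\delta$ satisfying $\|f-f^\delta\|\le\delta$. These are the primal–dual solutions of (1). By (A2) and Fenchel duality, they exist whenever $\|f-f^\delta\|<\delta$. Define the worst-case errors
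$$\mathcal E(\delta)=\sup D_J(u,u^\dagger)\ \le\ \mathcal E^s(\delta)=\sup D^s_J(u,u^\dagger),$$
with suprema over all Morozov pairs at level $\delta$. The solution $u^\dagger$ stays fixed.

**Lemma 2.1.** *A compatible pair with $v\ne0$ is a Morozov pair at level $\delta$ if and only if*
$$\Big\|g+\delta\frac v{\|v\|}\Big\|\le\delta,\qquad\text{that is,}\qquad \|g\|^2\|v\|\le-2\delta\langle g,v\rangle. \tag{3}$$
*Every Morozov pair satisfies*
$$\|g\|\le2\delta,\qquad\|g\|\|v\|\le2\delta\|v^\dagger\|,\qquad D_J^s(u,u^\dagger)\le2\delta\|v^\dagger\|. \tag{4}$$
*Moreover, $\mathcal E^s$ is nondecreasing.*

*Proof.* For $v\neq0$, the only possible datum is $f^\delta=Ku-\delta v/\|v\|$, which gives (3). The first bound in (4) is the triangle inequality. The other two follow from (3) and
$$0\le-\langle g,v\rangle=-\langle g,v^\dagger\rangle-D_J^s(u,u^\dagger).$$
A Morozov pair remains one at every larger level, by (3) if $v\neq0$ and trivially if $v=0$. ∎

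We produce compatible pairs with the proximal maps $P_\lambda=\operatorname{prox}_{\Psi/\lambda}$, $\lambda>0$. Let $P_S$ be the projection onto $S$.

**Lemma 2.2.** *For every $z\in Y$ there is a compatible pair with $v=P_\lambda z$ and $g=\lambda(z-v)$. As $\lambda\to0$, one has $P_\lambda z\to P_Sz$ and $\Psi(P_\lambda z)/\lambda\to0$.*

*Proof.* By (A2) and $J(u)\ge J(u^\dagger)-\langle v^\dagger,Ku-f\rangle$, the functional $J(u)+\langle z,Ku\rangle+\|Ku-f\|^2/(2\lambda)$ has a minimizer $u$. It is compatible with $v=z-g/\lambda$, and (2) gives $v=P_\lambda z$. Furthermore,
$$\Psi(v)/\lambda+\tfrac12\|v-z\|^2\le\tfrac12\|P_Sz-z\|^2 .$$
So $v\rightharpoonup P_Sz$ and $\|v-z\|\to\|P_Sz-z\|$ as $\lambda\to0$, and both limits follow. ∎

## 3 The Morozov limit for general convex penalties

**Theorem 3.1.** *Under (A1)–(A4),*
$$\int_0^1\frac{\mathcal E^s(\delta)}{\delta^2}\,d\delta=\infty. \tag{5}$$
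*If $S\not\subset\mathbb Rv^\dagger$, then even $\liminf_{\delta\to0}\mathcal E(\delta)/\delta>0$.*

*Proof.* **Step 1:** Suppose $S\not\subset\mathbb Rv^\dagger$. We find $p\in S$ and a normal vector $y$ to $S$ at $p$ with
$$\langle y,v^\dagger\rangle<\langle y,p\rangle<0. \tag{6}$$
Let $s(y)=\sup_{v\in S}\langle y,v\rangle$. The polar of the convex cone $\operatorname{dom}s$ is the recession cone of $S$, which is $\{0\}$ by (A4). Hence $\operatorname{dom}s$ is dense. Take $v_1\in S\setminus\mathbb Rv^\dagger$ and choose $y_1\in\operatorname{dom}s$ with $\langle y_1,v^\dagger\rangle<0<\langle y_1,v_1\rangle$.

For $y_0=-P_S0$ we have $s(y_0)=-\|y_0\|^2<0<s(y_1)$. On the segment $[y_0,y_1]$, the function $s$ is continuous, and $\langle\cdot,v^\dagger\rangle$ is bounded above by a negative number. So some $y$ in this segment satisfies $\langle y,v^\dagger\rangle<s(y)<0$.

By the Brøndsted–Rockafellar theorem [2], there are $y_j\to y$ with $s(y_j)\to s(y)$ and $\partial s(y_j)\ne\emptyset$. We may therefore assume that there is $p\in\partial s(y)$. This means $p\in S$ and $\langle y,p\rangle=s(y)$, which proves (6).

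**Step 2:** Apply Lemma 2.2 with $z=p+y$, so that $P_Sz=p$. Then $v\to p$ and $g/\lambda\to y$ as $\lambda\to0$. By (6), condition (3) holds for all small $\lambda$ with $\delta=\lambda\|y\|^2\|p\|/|\langle y,p\rangle|$. By (2),
$$D_J(u,u^\dagger)/\lambda\to\langle y,p-v^\dagger\rangle>0 .$$
This proves the second assertion, and hence (5) in this case.

**Step 3:** We derive an integral inequality along a fixed noise direction. Let $\|e\|<1$ and $\Phi(v)=\|v\|+\langle e,v\rangle$. Let $(u_\delta,v_\delta)$ be a Morozov pair for $f^\delta=f+\delta e$. Since $-g\in\delta\,\partial\Phi(v_\delta)$, the point $v_\delta$ minimizes $\Psi+\delta\Phi$.

The function $W(t)=\min(t\Psi+\Phi)$ is therefore concave on $(0,\infty)$, with
$$W'(t)=\Psi(v_{1/t})\le\mathcal E^s(1/t)\quad\text{for almost every }t.$$
As $\Phi$ is nonnegative, coercive and weakly lower semicontinuous, $W(t)\to\min_S\Phi$ for $t\to\infty$. Also, $\delta W(1/\delta)=J(u^\dagger)-J(u_\delta)$ by (2). Integration gives, for each $\delta_0>0$,
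$$\int_0^{\delta_0}\frac{\mathcal E^s(\delta)}{\delta^2}\,d\delta\ \ge\ \min_S\Phi-\frac{J(u^\dagger)-J(u_{\delta_0})}{\delta_0}. \tag{7}$$

**Step 4:** Suppose $S\subset\mathbb Rv^\dagger$. Then $S$ is compact by (A4). Put $v_0=P_S0\ne0$, fix $\delta_0$, and use (7) with $e=\frac45e_n$, where $\|e_n\|=1$ and $K^*e_n\to0$. Since $e_n\rightharpoonup0$, we have $\min_S\Phi\to\|v_0\|$.

The corresponding solutions $u_n$ at level $\delta_0$ satisfy $J(u_n)\le J(u^\dagger)$ and $\|g_n\|\le2\delta_0$, so they are bounded by (A2). Thus $\langle g_n,e_n\rangle=\langle K^*e_n,u^\dagger-u_n\rangle\to0$. The constraint $\|g_n+\frac45\delta_0e_n\|\le\delta_0$ now gives $\limsup\|g_n\|\le\frac35\delta_0$.

Since $J(u^\dagger)-J(u_n)\le\|v_0\|\|g_n\|$, the integral in (7) is at least $\frac25\|v_0\|$. This holds for every $\delta_0>0$, so the integral diverges. ∎

Condition (5) leaves room for rates slightly better than $\delta$, and these do occur. The construction uses cones that turn through successive coordinate planes, a device reminiscent of Hundal's counterexample for alternating projections [10].

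**Theorem 3.2.** *Let $\omega:(0,1]\to(0,1]$ be nondecreasing, with $\omega(t)\ge\sqrt t$ and $\int_0^1\omega(t)\,dt/t=\infty$. There are an injective compact operator $K$ on $\ell^2$, a strongly convex $J$ and a solution $u^\dagger$ such that (A1)–(A4) hold, $S$ is a singleton, and*
$$\mathcal E^s(\delta)\le184\,\delta\,\omega(\delta),\qquad0<\delta\le1 .$$

*Proof.* **Step 1:** We construct the dual function. For an integer $k\ge0$ and $t\in[0,1]$, let $C_{k+t}$ consist of all $h=(h_0,h_1,\dots)\in\ell^2$ with $h_j=0$ for $j<k$ and
$$(h_k,h_{k+1})=r(\cos\vartheta,\sin\vartheta),\qquad r\ge0,\quad \pi t-\tfrac\pi2\le\vartheta\le\tfrac\pi2 .$$
The two definitions at an integer agree. These closed convex cones decrease to $\{0\}$. Successive plane rotations show that
$$\operatorname{dist}(h,C_{\theta'})\le\pi(\theta'-\theta)\|h\|\qquad\text{for }h\in C_\theta,\ \theta'\ge\theta. \tag{8}$$
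Set
$$\theta(m)=\int_m^1\omega(t^2)\,\frac{dt}t,\qquad F(h)=\frac12\int_0^1\operatorname{dist}(h,C_{\theta(m)})^2\,dm .$$
The function $F$ is continuous, convex and positively 2-homogeneous. Since $\theta(0+)=\infty$, it vanishes only at $0$.

**Step 2:** We construct $K$ and $J$. Let $K=\operatorname{diag}(\kappa_j)$, where $\kappa_j^2$ is the measure of $\{m\in(0,1]:j\le\theta(m)+1\}$. Then $0<\kappa_j\to0$. The cone $C_\theta$ constrains only the coordinates with $j\le\theta+1$. Since $\|\cdot\|^2-\operatorname{dist}(\cdot,C)^2$ is convex for every nonempty set $C$, the function $\frac12\|K\cdot\|^2-F$ is convex. It is also nonnegative.

Put $J_0(u)=F^*(-Ku)$. From $F\le\frac12\|K\cdot\|^2$ we get $\operatorname{dom}F^*\subset\operatorname{ran}K$ and $J_0\ge\frac12\|\cdot\|^2$. Hence $J_0^*$ is continuous and $J_0^*(-Kh)=F(h)$. By density, $\frac12\|\cdot\|^2-J_0^*$ is convex, so $J_0$ is 1-strongly convex.

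Choose a unit vector $v^\dagger$, and let $J=J_0-\langle v^\dagger,K\cdot\rangle$ and $u^\dagger=0$. Then $\Psi(v^\dagger+h)=F(h)$ and $S=\{v^\dagger\}$.

**Step 3:** We estimate the error of a Morozov pair. By homogeneity, $D_J^s(u,u^\dagger)=\langle g,h\rangle=2F(h)$. For $m\in(0,1]$, let $p$ be the projection of $h$ onto $C_{\theta(m)}$, and let $r=\|h-p\|$. Then $F(h)\ge mr^2/2$, and (8) gives
$$F(p)\le\frac{\pi^2}2\,\omega(m^2)^2\|h\|^2\int_0^m\ln^2\frac mt\,dt=\pi^2m\,\omega(m^2)^2\|h\|^2 .$$
Since $F(h)\le F(p)+\|g\|r\le F(p)+\|g\|^2/m+F(h)/2$, we obtain
$$D_J^s(u,u^\dagger)\le4\|g\|^2/m+4\pi^2m\,\omega(m^2)^2\|h\|^2 .$$
By (4), $\|g\|(1+\|h\|)\le6\delta$. The choice $m=\delta/\big(\omega(\delta)(1+\|h\|)^2\big)\le\sqrt\delta$ yields the bound $(144+4\pi^2)\,\delta\,\omega(\delta)$. ∎

**Remark 1.** For $\omega(t)=2/(2+|\ln t|)$, strong convexity gives the worst-case norm rate $O(\sqrt{\delta/|\ln\delta|})$, which is impossible for the quadratic penalty [9].

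## 4 The Morozov limit for particular classes of penalties

In this section $S=\{v^\dagger\}$. We use the centered maps
$$T_\lambda x=P_\lambda(v^\dagger+x)-v^\dagger,\qquad Q_\lambda=I-T_\lambda .$$
Both are firmly nonexpansive and fix $0$. Lemma 2.2 associates with $(\lambda,x)$ a compatible pair such that
$$h=T_\lambda x,\qquad g=\lambda Q_\lambda x,\qquad D_J^s(u,u^\dagger)=\lambda\langle T_\lambda x,Q_\lambda x\rangle\le\lambda\|x\|^2. \tag{9}$$

**Lemma 4.1.** *Let $\lambda_n\to0$, let $(x_n)$ be bounded and let $\beta\in\mathbb R$. Then $T_{\lambda_n}x_n\rightharpoonup0$ and $T_{\lambda_n}(x_n-\beta v^\dagger)-T_{\lambda_n}x_n\to0$.*

*Proof.* By (2) and (9), $\Psi(v^\dagger+T_{\lambda_n}x_n)\to0$, which gives the first claim. The difference $z_n$ in the second claim is thus weakly null. Firm nonexpansiveness gives $\|z_n\|^2\le-\beta\langle z_n,v^\dagger\rangle\to0$. ∎

### 4.1 Quasi-symmetric penalties

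The penalty of Theorem 3.2 behaves very differently in opposite directions. The following assumption rules this out.

- **(A5)** $S=\{v^\dagger\}$, and there are $\Lambda,\varepsilon_0>0$ such that
$$|\langle\xi_1-\xi^\dagger,u_2-u^\dagger\rangle|\le\Lambda(d_1+d_2)$$
whenever $\xi_i\in\partial J(u_i)$ and $d_i:=\langle\xi_i-\xi^\dagger,u_i-u^\dagger\rangle\le\varepsilon_0$ for $i=1,2$.

Relaxed oddness conditions of this kind occur in the theory of contraction semigroups; see Gripenberg [8]. Assumption (A5) holds for strongly convex $J$ with Lipschitz gradient.

It also holds for $J=\frac1p\|\cdot\|_p^p$, $1<p<\infty$. Indeed, for $j(a)=|a|^{p-1}\operatorname{sign}a$, the quantity $|j(a)-j(b)|$ is comparable to $\chi(|a-b|)$, where $\chi(t)=(|b|+t)^{p-2}t$ and the constants depend only on $p$. As $\chi$ is increasing, $\chi(s)t\le\chi(s)s+\chi(t)t$. Integration gives (A5).

**Theorem 4.2.** *Under (A5), $\displaystyle\limsup_{\delta\to0}\frac{\mathcal E^s(\delta)}\delta\ge\frac{\|v^\dagger\|}{256\Lambda}$.*

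*Proof.* **Step 1:** With $r=\|v^\dagger\|/2$, we show that
$$\limsup_{\lambda\to0}\ \sup_{\|x\|\le r}\langle T_\lambda x,Q_\lambda x\rangle\ge\frac{r^2}{32\Lambda}. \tag{10}$$
Suppose the supremum is at most $\varepsilon$ for all $\lambda\le\mu$, where $\mu r^2\le\varepsilon_0$. By (A5) and (9),
$$|\langle Q_\lambda x,T_{\lambda'}y\rangle|\le2\Lambda\varepsilon\qquad\text{for }\|x\|,\|y\|\le r,\quad\lambda'\le\lambda\le\mu .$$
For $\lambda\le\mu$, put $\Delta_\lambda=T_\mu-T_\lambda=Q_\lambda-Q_\mu$ and $b(\lambda)=\sup_{\|x\|\le r}\|\Delta_\lambda x\|$. The decomposition $y=Q_\mu y+\Delta_\lambda y+T_\lambda y$ gives
$$\langle\Delta_\lambda x,y\rangle=\langle T_\mu x-T_\lambda x,Q_\mu y\rangle+\langle\Delta_\lambda x,\Delta_\lambda y\rangle+\langle Q_\lambda x-Q_\mu x,T_\lambda y\rangle .$$
Taking suprema, we find $rb(\lambda)\le b(\lambda)^2+8\Lambda\varepsilon$. So (10) follows once $b$ takes the value $r/2$.

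The resolvent identity gives $\|T_\lambda x-T_{\lambda'}x\|\le|1-\lambda'/\lambda|\,\|x\|$. Hence $b$ is continuous, and $b(\mu)=0$.

Choose $x_n$ with $\|x_n\|=r$ and $K^*x_n\to0$. The pairs associated with $(\mu,x_n)$ have bounded $g_n$ and $v_n$, so $(u_n)$ is bounded by (2) and (A2). Therefore
$$\|Q_\mu x_n\|^2\le\langle Q_\mu x_n,x_n\rangle=\mu^{-1}\langle K^*x_n,u^\dagger-u_n\rangle\to0 .$$
Fix $n$ with $\|T_\mu x_n\|>r/2$. By Lemma 2.2, $T_\lambda x_n\to0$ as $\lambda\to0$, so $b(\lambda)>r/2$ for small $\lambda$. This proves (10).

**Step 2:** We turn these vectors into noise. Take $\lambda_n\to0$ and $\|x_n\|\le r$ realizing the limit superior in (10). Consider the pairs associated with $(\lambda_n,x_n-v^\dagger)$, for which $g_n=\lambda_n(x_n-v_n)$. By Lemma 4.1,
$$D_J^s(u_n,u^\dagger)/\lambda_n=\langle T_{\lambda_n}x_n,Q_{\lambda_n}x_n\rangle+o(1),$$
and $\|x_n\|<\|v_n\|\le2\|v^\dagger\|$ for large $n$. With $\delta_n=\lambda_n\|v_n\|$ we have $g_n+\delta_nv_n/\|v_n\|=\lambda_nx_n$, so (3) holds. Hence $\limsup\mathcal E^s(\delta_n)/\delta_n\ge r^2/(64\Lambda\|v^\dagger\|)$, as claimed. ∎

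### 4.2 The exact saturation constant

Let $\phi=(1+\sqrt5)/2$. We consider the following second-order condition.

- **(A6)** There is a bounded, injective, nonnegative self-adjoint operator $A$ on $Y$, with $0$ in its spectrum, such that
$$\Psi(v^\dagger+h_n)=\big(\tfrac12+o(1)\big)\langle Ah_n,h_n\rangle$$
for every bounded sequence with $\langle Ah_n,h_n\rangle\to0$.

For example, let $X$ be a Hilbert space and $D_J(u^\dagger+x,u^\dagger)=\frac12\langle Hx,x\rangle+o(\|x\|^2)$, with $H$ bounded, self-adjoint and coercive. Taking conjugates gives (A6) with $A=KH^{-1}K^*$.

A second example is the entropy $J(u)=\int_\Omega(u\ln u-u)$ on $L^1(\Omega)$, with $|\Omega|<\infty$ and $K$ compact. Here
$$\Psi(v^\dagger+h)=\int_\Omega u^\dagger\big(e^{-K^*h}-1+K^*h\big),\qquad Ah=K(u^\dagger K^*h).$$
A sequence as in (A6) is weakly null, so $\|K^*h_n\|_\infty\to0$, and Taylor's formula applies.

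**Theorem 4.3.** *If $S=\{v^\dagger\}$, then*
$$\limsup_{\delta\to0}\frac{\mathcal E^s(\delta)}\delta\le\phi^{-5/2}\|v^\dagger\|\approx0.3003\,\|v^\dagger\| .$$
*Under (A6), equality holds. If, moreover, the spectrum of $A$ contains a sequence $\lambda_n\downarrow0$ with $\lambda_{n+1}/\lambda_n\to1$, then the limit superior is a limit.*

*Proof.* Write $\alpha=\|v^\dagger\|$.

**Step 1:** We prove the upper bound. Consider Morozov pairs at levels $\delta_n\to0$. By (2) and (4), $\Psi(v_n)\to0$, so $v_n\ne0$ for large $n$. Then (3) gives
$$\frac{D^s_J(u_n,u^\dagger)}{\delta_n}\le\|h_n\|-\frac{\langle v_n,h_n\rangle}{\|v_n\|}.$$
We may assume $\|h_n\|\to s\in[0,\infty]$. If $s=\infty$, the right-hand side equals
$$\frac{\|h_n\|}2\Big\|\frac{h_n}{\|h_n\|}-\frac{v_n}{\|v_n\|}\Big\|^2\le\frac{2\alpha^2}{\|h_n\|}\to0 .$$
If $s<\infty$, then $h_n\rightharpoonup0$, and the right-hand side tends to
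$$s-\frac{s^2}{\sqrt{\alpha^2+s^2}}=\alpha\,t\sqrt{\frac{1-t}{1+t}},\qquad t=\frac s{\sqrt{\alpha^2+s^2}} .$$
This is maximal when $t^2+t=1$, that is, at $t=1/\phi$, with value $\phi^{-5/2}\alpha$.

**Step 2:** We construct approximate eigenvectors of $T_\lambda$. Since $0$ is not an eigenvalue of $A$, there are positive spectral values $\lambda_n\to0$. Choose $y_n$ with $\|y_n\|^2=\alpha^2/\phi$ and $\|Ay_n-\lambda_ny_n\|=o(\lambda_n)$. The vector $z_n=T_{\lambda_n}(2y_n)$ minimizes
$$F_n(z)=\Psi(v^\dagger+z)/\lambda_n+\tfrac12\|z-2y_n\|^2 .$$
Let $\tilde F_n$ be the same functional with $\frac12\langle Az,z\rangle$ in place of $\Psi(v^\dagger+z)$. Its minimizer is
$$\tilde z_n=2\lambda_n(A+\lambda_n)^{-1}y_n=y_n+o(1).$$
Comparison with $z=0$ shows that $\Psi(v^\dagger+z_n)$ and $\langle A\tilde z_n,\tilde z_n\rangle$ are $O(\lambda_n)$. By convexity, $\Psi(v^\dagger+\lambda_n^{1/4}z_n)=O(\lambda_n)$, and (A6) applied to $\lambda_n^{1/4}z_n$ gives $\langle Az_n,z_n\rangle\to0$.

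Thus (A6) applies to both $z_n$ and $\tilde z_n$, and $F_n-\tilde F_n=o(1)$ at both points. Consequently,
$$\tfrac12\|z_n-\tilde z_n\|^2\le\tilde F_n(z_n)-\tilde F_n(\tilde z_n)\le o(1),$$
so $T_{\lambda_n}(2y_n)=y_n+o(1)$.

**Step 3:** Consider the pairs associated with $(\lambda_n,2y_n-\phi v^\dagger)$. By Lemma 4.1,
$$y_n\rightharpoonup0,\qquad h_n=y_n+o(1),\qquad g_n/\lambda_n=y_n-\phi v^\dagger+o(1).$$
Using $\phi^2=\phi+1$, we obtain
$$\frac{\|g_n\|^2}{\lambda_n^2}\to2\phi\alpha^2,\qquad\|v_n\|^2\to\phi\alpha^2,\qquad-\frac{\langle g_n,v_n\rangle}{\lambda_n}\to\alpha^2,\qquad\frac{\langle g_n,h_n\rangle}{\lambda_n}\to\frac{\alpha^2}\phi .$$
Hence (3) holds with equality at levels $\delta_n=(\phi^{3/2}\alpha+o(1))\lambda_n$, and $D_J^s(u_n,u^\dagger)/\delta_n\to\phi^{-5/2}\alpha$. The last assertion follows from $\delta_{n+1}/\delta_n\to1$ and the monotonicity of $\mathcal E^s$. ∎

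**Remark 2.** For $J=\frac12\|\cdot\|^2$, $\mathcal E^s$ is the squared worst-case norm error. Its asymptotic constant depends on $K$ and $u^\dagger$ only through $\|v^\dagger\|$, however smooth $u^\dagger$ may be.

## 5 The Condat–Vũ algorithm with early stopping

Let now $X$ be a Hilbert space and $J=R+G$. Here $R$ is proper, convex and lower semicontinuous, and $G:X\to\mathbb R$ is convex with $L$-Lipschitz gradient. As in [13], we assume $\tau(\sigma\|K\|^2+L)<1$. For $w=(u,v)$, define
$$Mw=(u/\tau-K^*v,\ v/\sigma-Ku),\qquad\|w\|_M^2=\langle Mw,w\rangle,\qquad c=2(1/\sigma-\tau\|K\|^2)^{-1/2}.$$
Young's inequality shows that $\|\cdot\|_M$ is an equivalent norm, that $2\|v\|\le c\|w\|_M$, and that $L\|u\|^2\le\rho\|w\|_M^2$ for some $\rho<1$.

### 5.1 An a posteriori stopping rule

The iteration below is the Morozov scheme of [13]. Only the stopping rule and the output differ.

**Algorithm 1.** Choose $w^0=(u^0,v^0)$, independently of the data.

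1. For $k=0,1,\dots$, compute
$$u^{k+1}=\operatorname{prox}_{\tau R}\big(u^k-\tau(K^*v^k+G'(u^k))\big),$$
$$v^{k+1}=\operatorname{prox}_{\sigma\delta\|\cdot\|}\big(v^k+\sigma K(2u^{k+1}-u^k)-\sigma f^\delta\big).$$
2. Stop at the first $n\in\{1,2,4,8,\dots\}$ with $\|w^{2n}-w^n\|_M\le4cn\delta$.
3. Return $\hat u=\frac1n\sum_{k=n+1}^{2n}u^k$.

Without stopping, the iterates converge weakly to a primal–dual solution of (1) whenever one exists [4]. This includes the case $\delta=0$.

Let $\tilde w^k$ denote the iterates for $\delta=0$ with the same starting point. With $w^\dagger=(u^\dagger,v^\dagger)$, put
$$\epsilon_k=\|\tilde w^k-w^\dagger\|_M,\qquad\Theta(\delta)=\min_{m\ge1}(\epsilon_m+cm\delta).$$
Below, $D_J^s(u^k,u^\dagger)$ is formed with the subgradient $\xi^k\in\partial J(u^k)$ supplied by the primal step.

**Theorem 5.1.** *For all $\delta>0$ and $\|f-f^\delta\|\le\delta$, Algorithm 1 stops with $n\le4\Theta(\delta)/(c\delta)$, and*
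$$D_J(\hat u,u^\dagger)\le\frac1n\sum_{k=n+1}^{2n}D_J^s(u^k,u^\dagger)\le75\,c\,\delta\,\Theta(\delta). \tag{11}$$
*In particular, the error is always $O(\delta)$, and it is $o(\delta)$ if $\epsilon_k\to0$.*

*Proof.* **Step 1:** We regard the constraint as a perturbation. The dual step reads
$$v^{k+1}=v^k+\sigma\big(K(2u^{k+1}-u^k)-f-\eta^{k+1}\big),\qquad\|\eta^{k+1}\|\le2\delta .$$
Following [13], let $B(w)=\frac12\|w\|_M^2-G(u)$. We take its gradient in the $M$-inner product. Then $B$ is $(1-\rho)$-strongly convex, $\nabla B$ is nonexpansive, and
$$M\big(\nabla B(w^k)-\nabla B(w^{k+1})\big)=\big(\xi^{k+1}+K^*v^{k+1},\ f+\eta^{k+1}-Ku^{k+1}\big). \tag{12}$$
Pairing with $w^{k+1}-w^\dagger$ and using the three-point identity gives
$$D_J^s(u^{k+1},u^\dagger)+D_B(w^{k+1},w^k)=D_B(w^\dagger,w^k)-D_B(w^\dagger,w^{k+1})-\langle\eta^{k+1},v^{k+1}-v^\dagger\rangle. \tag{13}$$
With the monotone operator $\mathcal A(u,v)=(\partial R(u)+K^*v,\ f-Ku)$, the iteration is also
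$$w^{k+1}=(I+M^{-1}\mathcal A)^{-1}\big(\nabla B(w^k)-M^{-1}(0,\eta^{k+1})\big).$$
Thus the iteration map for exact data is nonexpansive in $\|\cdot\|_M$ and fixes $w^\dagger$, so $(\epsilon_k)$ is nonincreasing. Since $\|M^{-1}(0,\eta^{k+1})\|_M\le c\delta$, we also get
$$\|w^k-\tilde w^k\|_M\le ck\delta. \tag{14}$$

**Step 2:** We bound the stopping index. Let $m$ attain $\Theta=\Theta(\delta)$. Every $j\ge2\Theta/(c\delta)$ satisfies $j\ge m$, and hence
$$\|w^{2j}-w^j\|_M\le2\epsilon_m+3cj\delta\le4cj\delta .$$
Some power of two lies between $2\Theta/(c\delta)$ and $4\Theta/(c\delta)$, so $cn\delta\le4\Theta$.

**Step 3:** We show that the rule does not stop too early. By (14), $\|\tilde w^{2n}-\tilde w^n\|_M\le7cn\delta$. Nonexpansiveness gives the same bound for $\|\tilde w^{(i+1)n}-\tilde w^{in}\|_M$ for all $i\ge1$. With $l=\lceil m/n\rceil$,
$$\epsilon_n\le\epsilon_{ln}+7(l-1)cn\delta\le\epsilon_m+7cm\delta\le7\Theta .$$
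By (14) and Step 2, $\|w^k-w^\dagger\|_M\le15\Theta$ for $n\le k\le2n$.

**Step 4:** Sum (13) over $n\le k<2n$. The noise terms contribute at most $15cn\delta\Theta$. By the three-point identity and the stopping rule,
$$D_B(w^\dagger,w^n)-D_B(w^\dagger,w^{2n})\le\langle\nabla B(w^{2n})-\nabla B(w^n),w^\dagger-w^n\rangle_M\le60\,cn\delta\Theta .$$
This gives the second inequality in (11). The first follows from the convexity of $D_J(\cdot,u^\dagger)$. ∎

**Remark 3.** The rule needs no information on the smoothness of $u^\dagger$. The proof uses only $\|\eta^k\|\le2\delta$, so it also covers the equality constrained iteration.

### 5.2 Comparison with the limit

For higher orders we use the following smoothness assumption.

- **(A7)** Near $u^\dagger$, $J$ is differentiable and $\|J'(u)-\xi^\dagger-H(u-u^\dagger)\|\le C\|u-u^\dagger\|^2$, with $H$ bounded, self-adjoint and coercive.

Under (A7), $D_J^s(u,u^\dagger)$ is comparable to $\|u-u^\dagger\|^2$ on a ball around $u^\dagger$. By monotonicity of $\partial J$, it is bounded away from zero outside that ball. Hence (A5) and (A6) hold, and $u^\dagger$ is the only $J$-minimizing solution of $Ku=f$.

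**Proposition 5.2.** *The iterates for exact data have the following properties.*

(a) *If (A5) holds and $u^\dagger$ is the only $J$-minimizing solution, then $\epsilon_k\to0$.*

(b) *Let $X=\ell^2$, $R=\|\cdot\|_1+\frac\gamma2\|\cdot\|_2^2$ with $\gamma\ge0$, and $G=0$, and let $K$ be compact. Then $\tilde w^k$ converges in norm. Taking its limit as $w^\dagger$, one has $\epsilon_k\to0$ and $S\not\subset\mathbb Rv^\dagger$.*

(c) *If (A7) holds and $v^0-v^\dagger\in\operatorname{ran}K$, then $\epsilon_k=O(k^{-1/2})$.*

(d) *If $R=\frac12\|\cdot\|^2$, $G=0$, $w^0=0$ and $u^\dagger\in\operatorname{ran}(K^*K)^\mu$ with $\mu>\frac12$, then $\epsilon_k=O(k^{1/2-\mu})$.*

The proof is given in Appendix A. Case (a) includes $\frac1p\|\cdot\|_p^p$ on $\ell^2$ for $1<p\le2$, and on $L^2(\Omega)$ with $|\Omega|<\infty$ for $p\ge2$.

If $\epsilon_k=O(k^{-\nu})$, then $\Theta(\delta)=O(\delta^{\nu/(\nu+1)})$. Combining this with Theorems 3.1, 4.2, 4.3 and 5.1 answers our question.

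**Corollary 5.3.** *In the four cases of Proposition 5.2, the worst-case errors compare as follows.*

| Case | Morozov solution | Algorithm 1, both errors in (11) | Iterations |
|---|---|---|---|
| (a) | $\limsup\mathcal E^s(\delta)/\delta>0$ | $o(\delta)$ | $o(1/\delta)$ |
| (b) | $\liminf\mathcal E(\delta)/\delta>0$ | $o(\delta)$ | $o(1/\delta)$ |
| (c) | $\limsup\mathcal E^s(\delta)/\delta=\phi^{-5/2}\Vert v^\dagger\Vert$ | $O(\delta^{4/3})$ | $O(\delta^{-2/3})$ |
| (d) | $\limsup\mathcal E^s(\delta)/\delta=\phi^{-5/2}\Vert v^\dagger\Vert$ | $O(\delta^{4\mu/(2\mu+1)})$ | $O(\delta^{-2/(2\mu+1)})$ |

The order in (c) equals that of Tikhonov regularization with an a priori parameter [15]. The order in (d) is optimal for the squared norm error [5].

**Remark 4.** The Morozov pairs for a fixed datum form a product set. If one of them has $v\ne0$, they all share $Ku$ and $J(u)$, and hence $D_J(u,u^\dagger)$. Where $\partial J$ is single-valued, they also share $v$. So in cases (b)–(d), and for the power penalties, the lower bounds apply to the actual limit of the iteration.

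## Conclusions

Early stopping can improve the order of accuracy of the Morozov constrained Condat–Vũ algorithm. The limit obeys the sharp restriction (5), and for smooth penalties it saturates with the constant $\phi^{-5/2}\|v^\dagger\|$. One stopping rule passes this barrier for sparsity, power and smooth penalties.

These are worst-case statements in Bregman distances. For the $\ell^1$-penalty we claim no improvement in norm. For the total variation, Theorems 3.1 and 5.1 apply, but we have not proved the norm convergence for exact data that would give $o(\delta)$.

## Appendix A. Proof of Proposition 5.2

All iterates are computed with exact data, and we omit the tildes. Put
$$x^k=w^k-w^\dagger,\qquad d_k=D_J^s(u^k,u^\dagger),\qquad N_k=D_B(w^\dagger,w^k).$$
Then $(1-\rho)\epsilon_k^2\le2N_k\le\epsilon_k^2$, and (13) gives
$$d_{k+1}+\tfrac{1-\rho}2\|x^{k+1}-x^k\|_M^2\le N_k-N_{k+1}. \tag{15}$$

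**(a)** We adapt the classical argument for odd nonexpansive maps [1]. Let $y^k=\nabla B(w^k)-\nabla B(w^\dagger)$. Cocoercivity gives $\|G'(u^k)-G'(u^\dagger)\|^2\le Ld_k$. By (15), the sequences $y^k-x^k$ and $y^{k+1}-y^k$ are therefore square summable. We have
$$\langle y^k,y^l\rangle_M-\langle y^{k+1},y^{l+1}\rangle_M=\langle y^k-y^{k+1},y^l\rangle_M+\langle y^{k+1},y^l-y^{l+1}\rangle_M. \tag{16}$$
On the right, replace the factor $y^l$ by $x^{l+1}$ in the first product, and the factor $y^{k+1}$ by $x^{k+1}$ in the second. Each error is a product of terms of two square summable sequences, one indexed by $k$ and one by $l$. After inserting (12), the skew terms cancel, leaving
$$\langle\xi^{k+1}-\xi^\dagger,u^{l+1}-u^\dagger\rangle+\langle\xi^{l+1}-\xi^\dagger,u^{k+1}-u^\dagger\rangle .$$
By (A5), there is thus a summable sequence $b_k\ge0$ such that (16) is at most $b_k+b_l$ in absolute value, for all large $k,l$. Consequently,
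$$\|y^k-y^l\|_M^2\le\|y^{k+1}-y^{l+1}\|_M^2+4(b_k+b_l).$$
Since $y^{k+j}-y^{l+j}\to0$ as $j\to\infty$, we get $\|y^k-y^l\|_M^2\le8\sum_{i\ge k}b_i$ for $l\ge k$. Hence $(w^k)$ converges in norm. Its limit is a primal–dual solution, and $w^\dagger$ is the only one.

**(b)** We use the finite support argument familiar from iterative thresholding [3]. The sequence $(v^k)$ is bounded and $K$ is compact. So there is $i_0$ with $|(K^*v^k)_i|\le\frac12$ for all $k$ and all $i>i_0$. For these $i$,
$$|u_i^{k+1}|\le\max(|u_i^k|-\tau/2,\,0).$$
All these coordinates vanish for $k\ge2\|u^0\|/\tau$. From then on, $w^k$ stays in a finite-dimensional affine subspace, so its weak convergence is strong.

The limit satisfies $u_i^\dagger=0$ and $|(K^*v^\dagger)_i|\le\frac12$ for $i>i_0$. Thus $v^\dagger+h\in S$ whenever $\|h\|\le1/(2\|K\|)$ and $(K^*h)_i=0$ for $i\le i_0$. As $Y$ is infinite-dimensional, $S\not\subset\mathbb Rv^\dagger$.

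**(c)** Put $a^k=u^k-u^\dagger$. The iteration preserves the condition $v^k-v^\dagger\in\operatorname{ran}K$. By (15) and (A7), after discarding finitely many steps,
$$\|a^k\|^2\le Cd_k,\qquad\xi^k-\xi^\dagger=Ha^k+r^k,\qquad\|r^k\|\le C\|a^k\|^2 .$$
In particular, $\sum\|a^k\|^2$ and $\sum\|r^k\|$ are finite. By the dual step, we can write
$$v^k-v^\dagger=\sigma K(z^k+a^k),\qquad z^{k+1}=z^k+a^{k+1}.$$
Let $q^k=a^k/\tau-\sigma K^*Ka^k-G'(u^k)+G'(u^\dagger)$, so that $\|q^k\|\le C\|a^k\|$. The primal step becomes
$$q^k-q^{k+1}=H(z^{k+1}-z^k)+r^{k+1}+\sigma K^*Kz^{k+1}.$$
Pairing with $z^{k+1}$ shows that $Z_k=\frac12\langle Hz^k,z^k\rangle+\langle q^k,z^k\rangle$ satisfies
$$Z_{k+1}\le Z_k+\|q^k\|\|a^{k+1}\|+\|r^{k+1}\|\|z^{k+1}\| .$$
Summation gives $\|z^n\|^2\le C+C\max_{k\le n}\|z^k\|$ for all $n$. So $(z^k)$ is bounded, and therefore $\|v^k-v^\dagger\|^2\le C\|K^*(v^k-v^\dagger)\|$.

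The primal step and (15) also yield
$$\|a^k\|+\|K^*(v^k-v^\dagger)\|\le C\big(\|a^{k+1}\|+\|a^{k+1}-a^k\|\big)\le C\sqrt{N_k-N_{k+1}}. \tag{17}$$
Hence $N_k^2\le C(N_k-N_{k+1})$, which implies $N_k=O(1/k)$.

**(d)** Here $u^\dagger=-K^*v^\dagger$ with $v^\dagger\in\operatorname{ran}(KK^*)^\nu$ and $\nu=\mu-\frac12$. The errors $x^k$ depend linearly and continuously on $v^\dagger$. Estimate (17) holds for all $k\ge0$, with a constant independent of $v^\dagger$.

Let $Y_j$ be the spectral subspace of $KK^*/\|K\|^2$ for the interval $(2^{-j-1},2^{-j}]$, $j\ge0$. For a source element in $Y_j$, the errors remain in $K^*Y_j\times Y_j$, and (17) gives $2^{-j}N_k\le C(N_k-N_{k+1})$. The component of $v^\dagger$ in $Y_j$ has norm $O(2^{-j\nu})$. Summing over the components gives, for some $c'>0$,
$$\epsilon_k\le C\sum_{j\ge0}2^{-j\nu}\exp(-c'k2^{-j})=O(k^{-\nu}).\qquad∎$$
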